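# Self-Fulfilling Simple Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a linear economy has a unique equilibrium when agents forecast with the best-fitting $d$-state model. It considers Gaussian economies that have nonsingular shocks and are stable when expectations are held at steady state. Agents observe the fundamentals and $J$ nonredundant forward-looking variables. For every $d\le J$, each such economy has a continuum of sunspot equilibria, even if it is determinate under rational expectations. For $d=1$, explicit inequalities describe all beliefs that arise in nonfundamental equilibria. A folk theorem holds if the steady state is unique. Let agents forecast by least squares from $m$ arbitrary moving averages of shocks and sunspots, and suppose this rule determines a unique outcome. If $2m\le d\le J$, that outcome is a mean-square limit of equilibria in which agents choose their $d$-state model optimally.

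## 1 Introduction

A theory of expectations, combined with a model of the economy, should say what happens in that economy. Under rational expectations, the conditions of Blanchard and Kahn (1980) tell us when it does. The Taylor principle is their best-known instance. An alternative to rational expectations needs a result of the same kind.

Molavi (2022) proposes an alternative with a single free parameter. Agents consider all state-space models with $d$ states and use the one closest to the truth in Kullback–Leibler divergence. The modeler does not choose what agents pay attention to, because the data make that choice. In general equilibrium, however, the data include prices and decisions that reflect agents' own forecasts.

This paper shows that the choice is then largely self-fulfilling. I study linear Gaussian economies with nonsingular shocks that are stable when expectations are held at steady state. Endogenous state variables are allowed. Agents observe all fundamentals and $J$ forward-looking variables, none of them redundant. There are three main results.

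First, I solve the one-state case. Theorem 1 gives necessary and sufficient conditions for a belief to arise in an equilibrium in which forecasts are not a function of current fundamentals.

Second, no economy in this class is determinate when $d\le J$. Theorem 2 constructs an open set of beliefs, each supported by a sunspot equilibrium. Expectational feedback can be arbitrarily weak, and $d$ can far exceed the number of states needed to represent the rational-expectations solution.

Third, optimal fit places almost no restriction on what agents track. Suppose the steady state is unique. Pick any $m$ indices of current and past shocks and sunspots, and force agents to forecast from them by least squares. If this determines a unique outcome, Theorem 3 shows that the outcome is a limit of equilibria with optimally chosen $d$-state models, whenever $2m\le d\le J$.

The mechanism is easiest to see with one state. Suppose a price is correlated with a fundamental and is more persistent than it. A rational agent notices that the price adds nothing to the fundamental's own predictive power. A one-state agent spends her state on the price and forecasts the fundamental through its correlation with the price. For a whole family of price processes, those forecasts justify the price.

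One might respond by selecting the equilibrium that depends only on current fundamentals. An asset-pricing example shows that this selection is fragile. Vanishingly small inertia and noise can remove that equilibrium while preserving nonfundamental ones.

**Related Literature.** The equilibrium concept is that of Molavi (2019, 2022), a relative of Berk–Nash equilibrium (Esponda and Pouzo, 2016). Molavi (2022) characterizes best-fitting models for a given data process and studies equilibria that are linear in the economy's state. He does not characterize the set of equilibria. I use his linear-invariance theorem throughout.

The closest result is that of Branch, McGough, and Zhu (2022). They obtain sunspot equilibria in determinate economies in which some state variables are hidden and agents regress on a given list of observables that includes the sunspot. Branch and Evans (2007) and Hommes and Zhu (2014) find multiple equilibria within given families of underparameterized forecasting rules. Here no fundamental is hidden, agents observe no extraneous variable, and they optimize over all $d$-state models. I know of no counterpart to the folk theorem in that literature.

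Learning from endogenous variables also generates sentiments and amplification under rational expectations when information is incomplete (Benhabib, Wang, and Wen, 2015; Chahrour and Gaballo, 2021). Cai (2026) shows how equilibrium feedback strengthens the inertia caused by low-dimensional beliefs. Jin (2026) refines Berk–Nash equilibrium by breaking ties among best-fitting parameters. In the equilibria of Theorems 2 and 3, agents are not indifferent about which indices to track.

Two tools come from statistics. The criterion that ranks indices is the predictive information used by Clark, Livezey, and Bouchard (2019). The coupling in Lemma A.1 is the one behind the EM algorithm (Csiszár and Tusnády, 1984).

**Outline.** Section 2 sets up the framework. Section 3 states the three theorems, and Section 4 discusses their implications. Section 5 applies them to a New Keynesian economy. Section 6 concludes. Proofs are in the appendix.

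## 2 Framework

### 2.1 Environment

Time is indexed by $t\in\mathbb Z$. Fundamentals $f_t\in\mathbb R^k$ and forward-looking variables $x_t\in\mathbb R^J$ satisfy

$$f_{t+1}=Ff_t+Gx_t+\varepsilon_{t+1},\tag{1}$$

$$x_t=\sum_{s\ge1}\big(H_sE_t[f_{t+s}]+K_sE_t[x_{t+s}]\big).\tag{2}$$

The shocks $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\sum_s(\|H_s\|+\|K_s\|)<\infty$. I write $E_t$ for agents' common forecast and $\mathbb E$ for the true expectation. Agents observe the history of $y_t=(f_t,x_t)$. In a log-linearized model, $x_t$ collects the expectation terms in the decision rules, so agents recover it from decisions and fundamentals.

A matrix is *convergent* if its eigenvalues lie inside the unit circle. The following assumption is maintained throughout.

**Assumption 1.** $F$ is convergent and $\Sigma$ is positive definite.

Define
$$H(\lambda)=\sum_{s\ge1}H_s\lambda^s,\qquad K(\lambda)=\sum_{s\ge1}K_s\lambda^s,\qquad \Psi(\lambda)=(I-K(\lambda))^{-1}H(\lambda).$$
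The next assumption says that no forward-looking variable is redundant.

**Assumption 2.** No vector $v\neq0$ satisfies $v'\Psi(\lambda)=0$ for all $\lambda$ near zero.

I call the economy *determinate with exogenous fundamentals* if $G=0$ and $I-K(\lambda)$ is invertible for $|\lambda|\le1$. It then has a unique stationary rational-expectations equilibrium. This is a useful benchmark, but the theorems do not require it.

### 2.2 Simple Models

Following Molavi (2022), a *$d$-state model* $\theta$ is a stationary process of the form
$$\zeta_t=A\zeta_{t-1}+\eta_t,\qquad y_t=B'\zeta_t+v_t,\qquad \zeta_t\in\mathbb R^d.$$
Here $A$ is convergent, and $\eta_t$ and $v_t$ are independent Gaussian white noises with variances $Q\succ0$ and $R\succeq0$. The model is *pseudo-true* if it minimizes the Kullback–Leibler divergence rate from the true process, $\mathrm{KLDR}(\theta)$, over all $d$-state models. It is *Markovian* if $y_t$ is a Markov process under $\theta$.

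Theorem 1 of Molavi (2022) states that an injective linear transformation of the observable transforms the set of pseudo-true models in the same way. Coordinates of $y_t$ that are linear combinations of the others can therefore be dropped.

### 2.3 Equilibrium

A process is *regular* if it is stationary, mean zero, Gaussian, and purely nondeterministic, and its innovation variance is nonsingular once redundant coordinates are dropped. The last condition amounts to a finite entropy rate.

**Definition.** A *$d$-state equilibrium* consists of a regular process $y$ and a $d$-state model $\theta$ such that:

1. Equation (1) holds with $\varepsilon_{t+1}$ independent of $y_t,y_{t-1},\dots$.
2. Equation (2) holds with forecasts computed under $\theta$.
3. The model $\theta$ is pseudo-true for $y$.

The equilibrium is *Markovian* if $\theta$ is. Even then, $\theta$ must fit at least as well as every non-Markovian model. The equilibrium is *nonfundamental* if $x_t$ is not a linear function of $f_t$. It is a *sunspot equilibrium* if $x_t$ is not determined by the entire path of $\varepsilon$.

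## 3 Characterization of Equilibria

### 3.1 Indices

A *sunspot* is a Gaussian white noise $\nu_t$ independent of $\varepsilon$. An *index* is a process
$$z_t=\sum_{j\ge0}\psi_j\begin{pmatrix}\varepsilon_{t-j}\\ \nu_{t-j}\end{pmatrix}\in\mathbb R^m$$
with square-summable coefficients and nonsingular variance. Stale data, noisy signals, and pure sentiment are all indices.

Suppose agents fit a first-order autoregression to $z$ and forecast every other variable through its regression on $z$. Write
$$A=\mathbb E[z_{t+1}z_t']\operatorname{Var}(z_t)^{-1},\qquad C=\mathbb E[f_tz_t']\operatorname{Var}(z_t)^{-1}.$$
If $x_t=hz_t$, their forecasts of $f_{t+s}$ and $x_{t+s}$ are $CA^sz_t$ and $hA^sz_t$. Equation (2) becomes

$$h=\sum_{s\ge1}(H_sC+K_sh)A^s.\tag{3}$$

An *outcome of $z$* is a stationary solution of (1) with $x_t=hz_t$ and $h$ satisfying (3). Since $C$ is affine in $h$, equation (3) is a square linear system. The index is *well posed* if this system has exactly one solution.

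The map $L_A:h\mapsto h-\sum_sK_shA^s$ has determinant $\prod_i\det(I-K(\lambda_i))$, where the $\lambda_i$ are the eigenvalues of $A$. This follows by triangularizing $A$. In a determinate economy with exogenous fundamentals, every index is therefore well posed.

The definition of an outcome does not ask that $z$ be a good index to track. Its quality is measured by $\mathcal I(z)$, the mutual information between $z_t$ and $z_{t+1}$. When $\operatorname{Var}(z_t)=I$,
$$\mathcal I(z)=-\tfrac12\log\det(I-AA').$$

**Proposition 1.**

*(a) Every Markovian $d$-state equilibrium is an outcome of an index $z_t$ that maximizes $\mathcal I$ among linear functions of $y_t$ of dimension at most $d$.*

*(b) A $d$-state equilibrium is Markovian in either of two cases: (i) $d=1$ and $x\ne0$; (ii) $x_t$ includes the forecasts $E_t[f_{t+1}],\dots,E_t[f_{t+d}]$, and $I-K(\lambda)$ is invertible for $|\lambda|<1$.*

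### 3.2 One-State Equilibria

By Proposition 1, every nonfundamental one-state equilibrium has $x_t=hz_t$ for a scalar index of unit variance, and
$$E_t[f_{t+s}]=a^scz_t,\qquad E_t[x_{t+s}]=a^shz_t.$$
I call $(a,c,h)$ the *belief*. Given a candidate belief, define
$$g=Fc+Gh,\qquad e=g-ac,\qquad b=c-ag+Fe,$$
and let $W$ be the unique solution of
$$W=FWF'+gg'-cc'+\Sigma.$$

**Theorem 1 (one-state equilibria).** *A triple $(a,c,h)$ is the belief in some nonfundamental one-state equilibrium if and only if $|a|<1$, $h=H(a)c+K(a)h\neq0$, and:*

*(i) $W\succ0$;*

*(ii) $\sigma^2\equiv1-a^2-e'W^{-1}e-b'\Sigma^{-1}b>0$;*

*(iii) $-|a|W\preceq\frac12(FW+WF'+ce'+ec')\preceq|a|W$.*

*In that case, one such equilibrium has*

$$z_{t+1}=az_t-e'W^{-1}(f_t-cz_t)+b'\Sigma^{-1}\varepsilon_{t+1}+\sigma\nu_{t+1},\tag{4}$$

*where $\nu$ is a sunspot of unit variance.*

Conditions (i) and (ii) say that an index with the required moments exists. Condition (iii) says that no other combination of observables is more persistent. With one exogenous shock, the conditions take a simple form.

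**Corollary 1.** *Let $k=1$ and $G=0$, and let $f$ have unit variance and autocorrelation $\rho\in[0,1)$. Take $a\in(0,1)$ such that $\Psi(a)$ is defined and nonzero. Then $(a,c,\Psi(a)c)$ is the belief in a nonfundamental one-state equilibrium if and only if*
$$a\ge\rho,\qquad 0<c^2\le\frac{a+\rho}{2a},\qquad c^2<\frac{(1-a)(1+\rho)}{1-2a\rho+\rho^2}.$$

These inequalities do not involve $H$ or $K$. Preferences and policy determine how strongly the economy responds to the index, but they do not move these bounds.

### 3.3 $d$-State Equilibria

The multiplicity does not depend on agents having only one state.

**Theorem 2 (sunspots).** *Suppose Assumption 2 holds and $1\le d\le J$. There is a nonempty open set of pairs $(A,C)\in\mathbb R^{d\times d}\times\mathbb R^{k\times d}$, each of which describes agents' forecasts in a Markovian $d$-state equilibrium. In that equilibrium $x_t=hz_t$, where $\operatorname{Var}(z_t)=I$ and $h$ has rank $d$. The variance of $z_t$ conditional on the entire path of $\varepsilon$ is nonsingular. In particular, there is a continuum of sunspot equilibria.*

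Agents in these equilibria are given no extraneous signal. They read $z_t$ off $x_t$, and their forecasts then reproduce $x_t$. The bound $d\le J$ ensures that $x_t$ can carry $d$ dimensions of information.

**Example 1.** Let $f$ be an exogenous AR(1) process. Let $x_t$ consist of the published forecasts $E_t[f_{t+1}],\dots,E_t[f_{t+J}]$. Then $G=0$, $K=0$, and $\Psi(\lambda)=(\lambda,\dots,\lambda^J)'$. One state is enough for rational expectations. Nevertheless, there are sunspot equilibria for every $d\le J$. By Proposition 1, all $d$-state equilibria of this economy are Markovian for such $d$.

### 3.4 A Folk Theorem

Proposition 1 shows that Markovian equilibria are outcomes of optimally chosen indices. The main result is a converse in which optimality disappears.

**Theorem 3 (folk theorem).** *Suppose Assumption 2 holds and the steady state is unique, that is,*

$$\det\big(I-K(1)-H(1)(I-F)^{-1}G\big)\ne0.\tag{5}$$

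*Let $y$ be the outcome of any well-posed $m$-dimensional index, and let $2m\le d\le J$. For every $\delta>0$, there is a Markovian $d$-state equilibrium $\tilde y$, driven by the same shocks $\varepsilon$ and by sunspots, such that*
$$\mathbb E\|\tilde y_t-y_t\|^2<\delta.$$

The construction pairs each coordinate of the index with a slowly depreciating stock that accumulates it. Tomorrow's stock is almost exactly predictable from today's stock and flow. A model that captures this relation gains so much likelihood that no competing use of the agent's states can match it. To capture it, she must track both the stock and the flow.

A slow stock is nearly uncorrelated with current fundamentals, so it barely affects her forecasts of them. It leaves only a small trace in $x_t$. By linear invariance, a small trace is as informative as a large one. The stock thus holds her attention on the index while leaving the outcome almost unchanged.

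Assumption 2 and the bound $d\le J$ are used only to make the tracked variables visible through $x_t$. If the observable may be augmented with suitable payoff-irrelevant indicators, the same proof works for every $d\ge2m$.

## 4 Behavioral Implications

### 4.1 Persistence

Two conclusions of Molavi (2022) hold in every one-state equilibrium with $x\ne0$. Forward-looking variables comove perfectly, and they load on the most persistent combination of observables.

The degree of persistence is not pinned down. When $G=0$, the index maximizes absolute autocorrelation over a space that contains the fundamentals. An equilibrium in which $x_t$ is a nonzero function of $f_t$ therefore has the lowest value of $|a|$ among these equilibria.

### 4.2 The Effect of More States

One might expect the equilibrium set to shrink toward rational expectations as $d$ grows. Let $\mathcal E_d$ denote the set of Markovian $d$-state equilibrium processes. Let $\mathcal O_m$ denote the set of outcomes of indices of dimension at most $m$. Proposition 1 and Theorem 3 give the following.

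**Corollary 2.** *Suppose the economy is determinate with exogenous fundamentals and satisfies Assumption 2. If $2m\le d\le J$, then*
$$\mathcal E_m\subseteq\mathcal O_m\subseteq\overline{\mathcal E_d}\subseteq\overline{\mathcal O_d},$$
*where bars denote mean-square closure.*

Within this range, doubling the number of states removes no Markovian equilibrium from the closure, and it can add new ones. In Example 1 with $\rho>0$ and $J\ge2$, take the index $f_t+\nu_t$. Its outcome has nonzero forecasts with autocorrelation in $(0,\rho)$. This outcome is a limit of two-state equilibria but not of one-state equilibria. In particular, the bound $d\ge2m$ is sharp for $m=1$.

### 4.3 Small Frictions

In the equilibria of Theorems 1 to 3, equation (2) does not determine $x_t$ given agents' model. This could suggest that they would vanish under small perturbations. Consider, however, the asset-pricing equation

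$$x_t=\beta E_t[f_{t+1}+x_{t+1}]+\iota\,(x_{t-1}+\varsigma\nu_t).\tag{6}$$

Here $f$ is an exogenous AR(1) process with unit variance and autocorrelation $\rho$, and $\beta,\rho\in(0,1)$. The parameter $\iota>0$ scales a small amount of inertia and a small unobserved shock $\nu_t$ of unit variance. Equilibrium is defined as before, with (6) in place of (2). At $\iota=0$, the rational-expectations solution is a one-state equilibrium.

**Proposition 2.** *Let $\iota\to0$ in (6).*

*(a) If $\varsigma$ stays bounded, no sequence of Markovian one-state equilibria converges in mean square to the rational-expectations solution.*

*(b) Fix any $a\in\big(\rho,\,2\rho/(1+\rho^2)\big)$. There are values $\varsigma_\iota$ with a finite positive limit, and corresponding Markovian one-state equilibria, that converge to a nonfundamental equilibrium of the frictionless economy with perceived persistence $a$. Along the sequence, (6) determines $x_t$ uniquely given agents' model.*

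## 5 A Business-Cycle Application

Consider the New Keynesian economy in its one-step-ahead form:
$$o_t=E_t[o_{t+1}]-(i_t-E_t[\pi_{t+1}]-f_t),\qquad \pi_t=\beta E_t[\pi_{t+1}]+\kappa o_t,\qquad i_t=\phi\pi_t.$$
Here $o_t$ is the output gap, $\beta\in(0,1)$, and $\kappa>0$. The natural rate $f_t$ is an AR(1) process with unit variance and autocorrelation $\rho\in[0,1)$. For $\phi>1$, the rational-expectations equilibrium is unique (Bullard and Mitra, 2002).

Set $x_t=(E_t[o_{t+1}],E_t[\pi_{t+1}])'$. Then $\Psi(a)=a\Lambda(a)$, where
$$\Lambda(a)=\frac{1}{(1-a)(1-\beta a)+\kappa(\phi-a)}\begin{pmatrix}1-\beta a\\ \kappa\end{pmatrix}$$
is the rational response of $(o_t,\pi_t)$ to a shock of persistence $a$.

Assumption 2 and condition (5) hold for every $\phi>1$. Hence no such response to inflation eliminates sunspots when $d$ is one or two. When $d=2$, the outcome of every scalar index is a limit of equilibria.

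When $d=1$, the equilibria of Corollary 1 have
$$(o_t,\pi_t)'=\Lambda(a)\,cz_t+\Lambda(0)(f_t-cz_t).$$
Take $\beta=0.99$, $\kappa=0.1$, $\phi=1.5$, $\rho=0.5$, and $a=0.9$. Every $c^2\in(0,3/7)$ gives an equilibrium. Over this range, the standard deviation of inflation runs from 0.31 to 3.26 times its rational-expectations value.

At $c^2=0.2$, with the index following (4), sunspots account for 28 percent of the variance of inflation. The response of inflation to a unit natural-rate innovation is hump-shaped, although the economy has no lagged endogenous variable:

| Periods after the shock | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Rational expectations | 0.284 | 0.142 | 0.071 | 0.035 |
| One-state equilibrium | 0.210 | 0.275 | 0.273 | 0.245 |

## 6 Conclusion

With exogenous data, optimal fit tells agents which variables to track. In the economies studied here, agents also observe the consequences of their forecasts, and optimal fit loses much of that force. Quantitative predictions then depend on an equilibrium selection as well as on $d$.

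Three questions remain open. I have not treated $d>J$ without additional indicators. Assumption 1 excludes exact accumulation identities, so the theorems do not apply as stated to the estimated economy in Molavi (2022). Finally, I have not studied which equilibria are stable under learning.

## Appendix: Proofs

Dates 0 and 1 stand for any two consecutive dates. The *span* of a random vector is the set of linear combinations of its coordinates. The value $\mathcal I(z)$ depends only on the span of $z$ and weakly increases with it. $\operatorname{Ent}$ denotes differential entropy.

### Proof of Proposition 1

Let $y$ be regular, with redundant coordinates dropped. For $z=U'y$ of dimension at most $d$, define the model $\theta_z$ as follows. The state is $z$, and it follows its least-squares autoregression. The residual from regressing $y_t$ on $z_t$ is independent white noise with its true variance. Adding unused states makes this a $d$-state model.

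The forecasts of $\theta_z$ are those of Section 3.1. Its expected one-step log loss is

$$\operatorname{Ent}(z_1\mid z_0)+\operatorname{Ent}(r_0)=\operatorname{Ent}(y_0)-\mathcal I(z),\tag{7}$$

computed in coordinates $y=(z,r)$ with $r_t$ uncorrelated with $z_t$. The KLDR of a model is its log loss minus the entropy rate of $y$. I begin with an auxiliary lemma.

**Lemma A.1.**

*(a) Every Markovian pseudo-true $d$-state model is observationally equivalent to $\theta_z$ for some $z$ that maximizes $\mathcal I$ among vectors of dimension at most $d$ in the span of $y$.*

*(b) Let $y_t$ be a linear function of a stationary Gaussian VAR(1) $y_t^+$ with nonsingular innovations. Suppose $z$ lies in the span of $y$ and maximizes $\mathcal I$ among vectors of dimension at most $d$ in the span of $y^+$. Then $\theta_z$ is pseudo-true for $y$.*

*Proof.* (a) Choose coordinates in which $y_t$ has identity variance under $\theta$. Its transition matrix under $\theta$ is then $B'A\operatorname{Var}(\zeta_t)B$. The row and column spaces of this matrix lie in the range of $B'$. Let $U$ be an orthonormal basis of a nonzero subspace of dimension at most $d$ containing that range, and let $U_\perp$ complete the basis.

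Under $\theta$, the vector $z=U'y$ is a VAR(1), and $U_\perp'y$ is independent white noise. The log loss is thus the sum of two Gaussian regression losses, one for $z_1$ on $z_0$ and one for $U_\perp'y_1$ on $z_1$. Each is uniquely minimized by the least-squares coefficients and residual variance. Hence $\theta$ is equivalent to $\theta_z$. By (7), $z$ maximizes $\mathcal I$.

(b) Write $y^+=(y,r)$ with $r_t$ uncorrelated with $y_t$. Any $d$-state model for $y$ extends to $y^+$ by treating $r$ as independent white noise with its true variance. This adds the same constant to every log loss and maps $\theta_z$ to $\theta_z$. It therefore suffices to treat $y=y^+$. In that case, (7) gives
$$\mathrm{KLDR}(\theta_z)=\mathcal I(y)-\mathcal I(z).$$

Take any model $\theta$ with finite KLDR. Because $Q\succ0$, its spectral density is bounded below by a positive multiple of $B'B+R\succ0$. Its KLDR is therefore continuous in $R$, and I may assume $R\succ0$.

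Under $\theta$, the latent state $\zeta$ is a two-sided linear filter of $y$ plus an independent stationary Gaussian process. Apply the same filter and noise to the true $y$. This defines a stationary Gaussian process $\bar y=(y,\zeta)$. The law of $\zeta$ given $y$ is the same as under $\theta$, so the divergence rate between the two laws of $\bar y$ equals $\mathrm{KLDR}(\theta)$.

Under $\theta$, $\bar y$ is Markov with transition density $p(\zeta_1\mid\zeta_0)\,p(y_1\mid\zeta_1)$. Cross-entropy is at least entropy, and the entropy rate of the constructed process is at most $\operatorname{Ent}(\bar y_1\mid\bar y_0)$. Consequently,
$$\mathrm{KLDR}(\theta)\ge\operatorname{Ent}(\zeta_1\mid\zeta_0)+\operatorname{Ent}(y_1\mid\zeta_1)-\operatorname{Ent}(\bar y_1\mid\bar y_0)=\mathcal I(\bar y)-\mathcal I(\zeta).$$

Let $u_t$ be a basis for the span of $\mathbb E[\zeta_t\mid y_t]$, which has dimension at most $d$. Now write $y=(u,r)$ with $r_t$ uncorrelated with $u_t$. Then $r_t$ is independent of $(u_t,\zeta_t)$, so
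$$\begin{aligned}
\mathcal I(\bar y)-\mathcal I(\zeta)&\ge\mathcal I(\bar y)-\mathcal I\big((u,\zeta)\big)\\
&=2\operatorname{Ent}(r_0)-\operatorname{Ent}(r_0,r_1\mid u_0,u_1,\zeta_0,\zeta_1)\\
&\ge2\operatorname{Ent}(r_0)-\operatorname{Ent}(r_0,r_1\mid u_0,u_1)\\
&=\mathcal I(y)-\mathcal I(u)\ \ge\ \mathrm{KLDR}(\theta_z).\qquad\blacksquare
\end{aligned}$$

**Part (a) of the proposition.** By Lemma A.1(a), all forecasts are linear in $z_t$. Hence $x_t=hz_t$, and (2) reduces to (3). The shock $\varepsilon_t$ is the innovation of $f_t$, so the Wold representation of $y$ shows that $z$ is an index.

**Part (b).** The model's spectral density is rational and positive definite. Each forecast is therefore a geometrically decaying distributed lag of $y$. If such a lag vanishes almost surely under a regular process, all its coefficients are zero, since the first nonzero coefficient would load on an innovation.

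Thus (2) is an identity between distributed lags. It holds under $\theta$ and after every bounded history. It suffices to show that all forecasts vanish after any bounded history with $y_t=0$. These forecasts have the form $B'A^{s-1}\hat\zeta$, where $\hat\zeta=E_t[\zeta_{t+1}]$.

In case (i), $x_t$ is a nonzero vector times the scalar $\hat\zeta$. So $x_t=0$ implies $\hat\zeta=0$.

In case (ii), $x_t=0$ implies $E_t[f_{t+s}]=0$ for $s\le d$. The Cayley–Hamilton theorem extends this to all $s$. Write $E_t[x_{t+j}]=B_xA^{j-1}\hat\zeta$. Iterating expectations under $\theta$ gives
$$E_t[x_{t+j}]=\sum_sK_sE_t[x_{t+j+s}]\qquad\text{for all }j\ge1.$$
Hence $B_x=\sum_sK_sB_xA^s$ on the $A$-invariant subspace generated by $\hat\zeta$. The map $L_A$ for this restriction of $A$ is invertible, so $B_x$ vanishes on that subspace. $\blacksquare$

### Proof of Theorem 1

**Necessity.** By Proposition 1, $x_t=hz_t$ and $h=H(a)c+K(a)h$. The equilibrium is nonfundamental, so $h\ne0$ and $z_t$ is outside the span of $f_t$. Since $\operatorname{Var}(f_t)\succeq\Sigma$, the residual $r_t=f_t-cz_t$ has positive definite variance.

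Equation (1) reads
$$f_1=gz_0+Fr_0+\varepsilon_1.$$
Taking variances shows that $\operatorname{Var}(r_t)=W$, which proves (i). The same equation gives $\mathbb E[r_1z_0]=e$.

The autocorrelation of a linear combination of $(z,r)$ is a Rayleigh quotient of the symmetrized lag-one covariance. Its absolute value is maximized at $z$ if and only if

$$\mathbb E[r_0z_1]=-e\qquad\text{and}\qquad-|a|W\preceq\tfrac12\mathbb E[r_1r_0'+r_0r_1']\preceq|a|W.\tag{8}$$

The first condition gives $\mathbb E[r_1r_0']=FW+ce'$, so the second is (iii).

Next, $c=\mathbb E[f_1z_1]=ag-Fe+\mathbb E[\varepsilon_1z_1]$, so $\mathbb E[\varepsilon_1z_1]=b$. The variables $z_0$, $r_0$, and $\varepsilon_1$ are mutually uncorrelated. Regressing $z_1$ on them leaves residual variance $\sigma^2$, which is positive by regularity. This proves (ii).

**Sufficiency.** Let $(z_0,r_0,\varepsilon_1,\nu_1)$ be Gaussian with variance $\operatorname{diag}(1,W,\Sigma,1)$, and set $f_0=cz_0+r_0$. Define $f_1$ by (1) and $z_1$ by (4). Then
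$$\operatorname{Var}(z_1)=1,\qquad\mathbb E[f_1z_1]=ag-Fe+b=c,\qquad\operatorname{Var}(f_1)=W+cc'.$$
The recursion therefore defines a stationary VAR(1). Its innovations are nonsingular because $\sigma>0$. It satisfies (8), so $\theta_z$ is pseudo-true by Lemma A.1(b). The equation for $h$ gives (2). $\blacksquare$

### Proof of Corollary 1

Put $D=1-2a\rho+\rho^2$. Then $W=1-c^2$, $e=(\rho-a)c$, $b=Dc$, and $\Sigma=1-\rho^2$. The requirement $h\neq0$ is $c\neq0$.

Condition (iii) reads $|\rho-ac^2|\le a(1-c^2)$. This is equivalent to $a\ge\rho$ and $2ac^2\le a+\rho$. For condition (ii), expanding gives
$$(1-c^2)(1-\rho^2)\sigma^2=\big[Dc^2-(1-a)(1+\rho)\big]\big[Dc^2-(1+a)(1-\rho)\big].$$
When $a\ge\rho$, we have $(1-a)(1+\rho)\le D\le(1+a)(1-\rho)$. Conditions (i) and (ii) together are therefore equivalent to $Dc^2<(1-a)(1+\rho)$. $\blacksquare$

### Proof of Theorem 2

A *configuration* consists of a stationary Gaussian VAR(1) $(z,f,\xi)$ with nonsingular innovations and a matrix $h$. The vector $z$ has dimension $d$, and $\xi$ is a possibly empty auxiliary vector. I require that (3) hold and that
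$$f_1=Ff_0+Ghz_0+\varepsilon_1,$$
where $\varepsilon_1$ is the innovation of $f$ and has variance $\Sigma$.

The configuration is *strict* if the span of $z$ uniquely maximizes $\mathcal I$ among $d$-dimensional subspaces of the span of $(z,f,\xi)$, with a negative definite Hessian. If $h$ has rank $d$, then $z$ lies in the span of $(f,hz)$. By Lemma A.1(b), a strict configuration with $\operatorname{rank}h=d$ therefore yields a Markovian $d$-state equilibrium.

I first prove two lemmas.

**Lemma A.2.** *Take a strict configuration with coefficients $(A,C,h)$ and $A$ invertible. Every sufficiently close triple $(\tilde A,\tilde C,\tilde h)$ that solves (3) belongs to a strict configuration. That configuration converges to the original in mean square as the triple converges.*

*Proof.* Normalize $\operatorname{Var}(z_t)=I$. Write $\omega=(f,\xi)$ and $y^+=(z,\omega)$, and let $r_t=\omega_t-\mathbb E[\omega_t\mid z_t]$. Define
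$$Z=\mathbb E[r_1z_0'],\qquad Y=\mathbb E[r_0z_1'],\qquad D=(I-AA')^{-1}A.$$
To first order in $\Xi$, replacing $z$ by $z+\Xi r$ leaves its variance unchanged and adds $\Xi Z+Y'\Xi'$ to $A$. The gradient of $\mathcal I$ in $A$ is $D$. Hence $z$ is a critical point if and only if

$$ZD'+YD=0.\tag{9}$$

A stationary Gaussian VAR(1) with nonsingular innovations is specified by a positive definite matrix $M=\operatorname{Var}(y_0^+,y_1^+)$ with equal diagonal blocks. Construct a new matrix $\tilde M$ in three steps.

1. Set $\mathbb E[f_0z_0']=\tilde C$. Let $\operatorname{Var}(f_0)$ solve the Lyapunov equation $\operatorname{Var}(f_0)=\operatorname{Var}(Ff_0+G\tilde hz_0)+\Sigma$. Keep all other contemporaneous moments.
2. Set $\mathbb E[z_1z_0']=\tilde A$. Make $f_1-Ff_0-G\tilde hz_0$ uncorrelated with $y_0^+$. Keep the covariance of $\xi_1$ with $y_0^+$.
3. Choose the remaining block $\mathbb E[\omega_0z_1']$ to satisfy (9). There is exactly one choice because $D$ is invertible.

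The matrix $\tilde M$ is continuous in the triple and equals $M$ at the original triple. It is therefore positive definite and defines a configuration.

On the compact manifold of $d$-dimensional subspaces, the new function $\mathcal I$ is $C^2$-close to the old one. Its maximizers thus lie in a neighborhood of the span of $z$ on which it is strictly concave in local coordinates. By (9), that span is the unique maximizer.

Finally, write the innovation as a linear function of $\varepsilon$ and an independent standardized noise. All coefficients of the VAR are continuous in $\tilde M$. Using the same $\varepsilon$ and noise gives mean-square convergence. $\blacksquare$

When $L_A$ is invertible, let $h(A,C)$ denote the solution of (3).

**Lemma A.3.** *Suppose Assumption 2 holds and $d\le J$.*

*(a) For any open interval in $(-1,1)$, there are a diagonal $A$ with entries in that interval and a matrix $C$ such that $L_A$ is invertible and $h(A,C)$ has rank $d$.*

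*(b) For a dense set of convergent matrices $A$, the map $L_A$ is invertible and $h(A,C)$ has rank $d$ for a dense set of $C$.*

*Proof.* The function $\Psi$ is meromorphic on the unit disc, and $I-K(\lambda)$ is singular only at isolated points. By Assumption 2 and the identity theorem, the vectors $\Psi(\lambda)c$, with $\lambda$ a nonsingular point of the interval, span $\mathbb R^J$. Choose $d$ independent vectors $\Psi(\lambda_i)c_i$. They are the columns of $h(A,C)$ for $A=\operatorname{diag}(\lambda_i)$ and $C=(c_1,\dots,c_d)$. This proves (a).

The matrix $h^\#=\det(L_A)\,h(A,C)$ extends to a function that is analytic in $A$ and linear in $C$. By (a), $\det(L_A)\det(h^{\#\prime}h^\#)$ is not identically zero. The set of convergent matrices is open and connected, so (b) follows. $\blacksquare$

**Proof of the theorem.** Let $f$ solve (1) with $x=0$. Let $F_0$ be its transition matrix in coordinates with identity variance. Since $\Sigma\succ0$, we have $\|F_0\|<1$. Choose $A=\operatorname{diag}(\lambda_i)$ and $C$ as in Lemma A.3(a), with every $\lambda_i\in(\|F_0\|,1)$.

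Let $z$ be a VAR(1) with transition matrix $A$ and identity variance, independent of $f$. This is a configuration with coefficients $(A,0,0)$. I claim that it is strict.

Put $T=A\oplus F_0$, and let $y^+$ be the standardized vector $(z,f)$. For $U$ with $d$ orthonormal columns, $\mathcal I(U'y^+)$ is at most the mutual information between $U'y_0^+$ and $y_1^+$. That is,
$$\mathcal I(U'y^+)\le-\tfrac12\log\det\big(U'(I-T'T)U\big),$$
with equality at $z$.

The $d$ smallest eigenvalues of $I-T'T$ are the numbers $1-\lambda_i^2$, and they are separated from the rest. Applying the Cauchy–Binet formula in an eigenbasis gives, for some $\kappa>0$,
$$\det\big(U'(I-T'T)U\big)\ge\prod_i(1-\lambda_i^2)+\kappa\big(1-\det(U_z)^2\big),$$
where $U_z$ is the $z$-block of $U$. For the span of $z+\Xi f$, we have $\det(U_z)^2=1/\det(I+\Xi\Xi')$. For subspaces not of this form, $\det U_z=0$. The maximizer is therefore unique, and $\mathcal I$ falls at least quadratically near it. This proves the claim.

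For small $\gamma>0$, consider pairs in a small neighborhood of $(A,\gamma C)$. Each has a solution $h$ of rank $d$, and the resulting triple is close to $(A,0,0)$. Lemma A.2 supplies a strict configuration, and hence an equilibrium.

The innovations of the configuration are nonsingular. The innovation of $z_t$ therefore has a component with nonsingular variance that is independent of the past and of the entire path of $\varepsilon$. Finally, the law of $x$ determines the trace of $A$, so a continuum of these equilibria are distinct. $\blacksquare$

### Proof of Theorem 3

For an index with identity variance, the matrix $C$ in (3) is

$$C(h)=\sum_{j\ge0}F^j\big(\mathbb E[\varepsilon_{-j}z_0']+Gh\,\mathbb E[z_{-1-j}z_0']\big).\tag{10}$$

The moments in (10) are uniformly bounded, and $\|A\|\le1$. By dominated convergence, the coefficients of system (3) converge whenever each of these moments does. In particular, well-posedness survives small mean-square changes in the index, and the outcome changes continuously.

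Each of the four steps below changes the outcome by an arbitrarily small amount. The symbol $\kappa$ denotes positive constants that may differ from line to line.

**Step 1: A finite-memory index.** Let $e_t=(\varepsilon_t,\nu_t)$. Truncate the moving average defining $z$. Then add $\delta_1(\nu_t^*+\nu_{t-1}^*)$, where $\nu^*$ is a new standard $m$-dimensional sunspot. This adds $\delta_1^2I$ to $\mathbb E[z_1z_0']$ and makes it invertible for all small $\delta_1>0$. After enlarging $e$, we have $z_t=\sum_{j=0}^N\psi_je_{t-j}$.

Now replace $z$ by the process defined by
$$\xi_t^0=e_t+\delta_2n_t^0,\qquad\xi_t^j=\xi_{t-1}^{j-1}+\delta_2n_t^j\quad(1\le j\le N),\qquad z_t=\sum_{j=0}^N\psi_j\xi_t^j+\delta_2n_t^z.$$
The $n$'s are new independent standard sunspots, and $\delta_2>0$ is small. The index remains well posed, and its autoregressive matrix $A_z$ is invertible.

The pair $(z,\xi)$ is a VAR(1) with finite memory. Its innovation and $\varepsilon_t$ have a nonsingular joint variance. The spectral density of $z$ is bounded above and bounded away from zero. Normalize $\operatorname{Var}(z_t)=I$.

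**Step 2: Adding stocks.** Let $q=d-m\ge m$. Choose a map $j$ from $\{1,\dots,q\}$ onto $\{1,\dots,m\}$. For small $\mu>0$, define stationary stocks

$$w_{t+1}^i=(1-i\mu)w_t^i+z_t^{j(i)},\qquad i=1,\dots,q.\tag{11}$$

If $z$ were standard white noise, $\mu\operatorname{Var}(w_t)$ would converge to the matrix with entries $\mathbf 1\{j(i)=j(l)\}/(i+l)$. This is a direct sum of positive definite Cauchy matrices. The spectral bounds on $z$ therefore imply that $\mu\operatorname{Var}(w_t)$ is bounded above and bounded away from zero.

Let $\bar w=\operatorname{Var}(w_t)^{-1/2}w$. By (11), $\bar w_{t+1}-\bar w_t\to0$ in mean square as $\mu\to0$. Since $z$ has finite memory, the covariances of $\bar w$ with $z$ and $\varepsilon$ are $O(\sqrt\mu)$ at all leads and lags.

The autoregressive matrix of $(z,\bar w)$ thus converges to $A_z\oplus I$. By (10), system (3) for this index converges to two separate systems. One is the system for $z$. The other is
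$$h_w=\big(H(1)(I-F)^{-1}G+K(1)\big)h_w,$$
whose only solution is $h_w=0$ by (5).

For small $\mu$, the index $u=(z,w)$ is therefore well posed, its outcome is close to that of $z$, and its autoregressive matrix is invertible. That matrix is also convergent. An eigenvalue of modulus one would give a nonzero combination of $u$ whose autocovariances do not decay. Fix such a $\mu$, and let $h^0$ solve (3) for $u$.

**Step 3: Making the index optimal.** Add $\tau\nu_{t+1}^w$ to the right side of (11), where $\nu^w$ is a new standard sunspot. The stock equations take the form
$$N_+'u_1-N_-'u_0=\tau\nu_1^w,$$
where $N_+'u=w$. The $d\times2q$ matrix $(N_+,N_-)$ has rank $d$ because $j$ is onto.

Let $\omega=(f,\xi)$, and generate $f$ from (1) with
$$x_t=h(u_t+\tau\Theta\omega_t).$$
Treat $p=(h,\Theta,\tau)$ as a parameter near $p^0=(h^0,0,0)$. Then $(u,\omega)$ is a stable VAR(1) whose moments are smooth in $p$. Its innovations are nonsingular when $\tau\ne0$.

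The vector
$$\chi=(u_0,\omega_0,z_1,\omega_1,\nu_1^w)$$
has nonsingular variance even at $\tau=0$. This is because $(z,\omega,\nu^w)$ has nonsingular innovations, while at $\tau=0$ the stock $w_0$ is predetermined and has nonsingular variance.

It follows that the two-period variance matrix $M$ of $(u,\omega)$ satisfies $M\succeq\kappa\tau^2I$. At $\tau=0$, its kernel is spanned by the $q$ stock identities.

For $\tau\ne0$ and a $d$-dimensional subspace $S$ of coefficient vectors, put $\Delta(S)=\exp(-2\mathcal I(S))$. This is the determinant of $M$ restricted to $S\oplus S$, divided by the squared determinant of the one-period variance on $S$. I locate the minimizers of $\Delta$ in three stages.

*Distant subspaces.* If $S\oplus S$ contains all the stock identities, then $S$ contains the columns of $N_+$ and $N_-$, so $S$ is the span of $u$. For any other $S$, the restriction of $M$ at $p^0$ has at most $q-1$ zero eigenvalues.

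Consider the compact set of subspaces that are not spanned by $u+\Xi\omega$ for any $\|\Xi\|<1$. On this set, the $q$th smallest eigenvalue of the restriction is bounded away from zero for $p$ near $p^0$. Hence $\Delta(S)\ge\kappa\tau^{2q-2}$ there. At the span of $u$, we have $\Delta=O(\tau^{2q})$. For small $\tau$, no minimizer lies in this set.

*Nearby subspaces.* Let $\tilde u=u+\Xi\omega$ with $\|\Xi\|\le1$, and let $\tilde z$ denote its first $m$ coordinates. Replace the last $q$ coordinates of $\tilde u_1$ by $N_+'\tilde u_1-N_-'\tilde u_0$. This change of coordinates has determinant one, so

$$\Delta=\varphi(\Xi,p)\,\det\operatorname{Var}\big(\tau\nu_1^w+N_+'\Xi\omega_1-N_-'\Xi\omega_0\ \big|\ \tilde u_0,\tilde z_1\big).\tag{12}$$

The factor $\varphi=\det\operatorname{Var}(\tilde u_0,\tilde z_1)/(\det\operatorname{Var}\tilde u_0)^2$ is smooth and positive, including at $\tau=0$.

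The vector $(\tilde u_0,\omega_0,\tilde z_1,\omega_1,\nu_1^w)$ is a uniformly invertible transformation of $\chi$. The conditional variance in (12) is therefore at least
$$\kappa\big(\tau^2I+N_+'\Xi\Xi'N_++N_-'\Xi\Xi'N_-\big).$$
For $P\succeq0$, we have $\det(\tau^2I+P)\ge\tau^{2q-2}\operatorname{tr}P$. Since $(N_+,N_-)$ has rank $d$, it follows that
$$\Delta\ge\kappa\tau^{2q-2}\|\Xi\|^2.$$
Comparison with $\Xi=0$ shows that every minimizer has $\Xi=\tau X$, with $X$ in a fixed ball.

*Rescaling.* By (12),
$$\tau^{-2q}\Delta=\varphi(\tau X,p)\,\det\operatorname{Var}\big(\nu_1^w+N_+'X\omega_1-N_-'X\omega_0\ \big|\ \tilde u_0,\tilde z_1\big).$$
The right side is smooth in $(X,p)$ through $\tau=0$. At $\tau=0$, it equals
$$\varphi(0,p)\det\Big(I+\operatorname{Var}\big(N_+'X\omega_1-N_-'X\omega_0\mid u_0,z_1\big)\Big)\ \ge\ \varphi(0,p)\big(1+\kappa\|X\|^2\big),$$
with equality at $X=0$.

For $p$ near $p^0$, there is therefore a unique minimizer $X(p)$ in the ball, and its Hessian is positive definite. By the implicit function theorem, $X(p)$ is smooth. It satisfies $X(h,\Theta,0)=0$.

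*The fixed point.* Now impose two equations on $(h,\Theta)$. The first is $\Theta=X(h,\Theta,\tau)$. The second is (3) for the index $u+\tau\Theta\omega$. The second equation is smooth because the autoregressive matrix is convergent.

At $\tau=0$, these equations reduce to $\Theta=0$ and the nonsingular linear system for $h^0$. The implicit function theorem gives a solution for small $\tau\ne0$ that converges to $(h^0,0)$. This solution is a strict configuration with an invertible autoregressive matrix. Its outcome converges to that of $u$ as $\tau\to0$.

**Step 4: Making the index observable.** Let $(A,C,h)$ be the coefficients of this configuration. It remains to arrange that $h$ have rank $d$.

Consider the linear map
$$(C,h)\mapsto h-\sum_s(H_sC+K_sh)A^s.$$
At $\tau=0$, it is onto, because well-posedness of $u$ makes it invertible on the graph of the linear part of (10). It remains onto for small $\tau$ and for nearby $A$. Its kernel, which is the set of solutions of (3), therefore varies continuously with $A$.

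Choose $\tilde A$ near $A$ in the dense set of Lemma A.3(b), together with a solution $(\tilde C,\tilde h)$ near $(C,h)$. Then $\tilde h=h(\tilde A,\tilde C)$. A further small change in $\tilde C$ gives $\tilde h$ rank $d$.

Lemma A.2 provides a nearby strict configuration with these coefficients, driven by the same $\varepsilon$. By Lemma A.1(b), it yields a Markovian $d$-state equilibrium. Taking the changes in the four steps small enough, in order, gives $\mathbb E\|\tilde y_t-y_t\|^2<\delta$. $\blacksquare$

### Proof of Proposition 2

**Part (a).** The rational-expectations solution is $x_t=\psi f_t$, where $\psi=\beta\rho/(1-\beta\rho)$. Suppose a sequence of Markovian one-state equilibria converges to it. Pass to a subsequence along which $\varsigma\to\bar\varsigma$.

By Lemma A.1(a), the expectation term in (6) is a multiple of the combination of $(f_t,x_t)$ with the largest absolute autocorrelation. This term converges to $\psi f_t$. The largest absolute autocorrelation therefore converges to $\rho$.

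Equation (6) also shows that $n_t=x_{t-1}+\varsigma\nu_t$ lies in the span of $(f_t,x_t)$. This variable converges to $\bar n_t=\psi f_{t-1}+\bar\varsigma\nu_t$. The autocorrelation of $f_t+\gamma\bar n_t$ has derivative $\psi(1-\rho^2)>0$ at $\gamma=0$. For a fixed small $\gamma>0$, the autocorrelation of $f_t+\gamma n_t$ thus has a limit above $\rho$. This is a contradiction.

**Part (b).** Define $\alpha$ by $a=\rho+\alpha(1-\rho^2)/2$. Then $0<\alpha<2\rho/(1+\rho^2)$. Consider
$$z_t=\alpha z_{t-1}+\gamma f_t+\sigma\nu_t,\qquad\gamma=c(1-\alpha\rho),\qquad\sigma^2=1-\alpha^2-c^2(1-\alpha^2\rho^2),$$
with $c>0$. This process has unit variance, covariance $c$ with $f_t$, and autocorrelation $\alpha+\rho c\gamma$.

It is a critical point of the autocorrelation on the span of $(f,z)$ if and only if
$$\alpha c+\rho\gamma+\rho c=2c(\alpha+\rho c\gamma).$$
This equation has a simple positive root, given by
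$$c^2=\frac{2\rho-\alpha(1+\rho^2)}{2\rho(1-\alpha\rho)}.$$
At that root, $\sigma^2=\alpha(1-\rho^2)(1-\alpha\rho)/(2\rho)>0$, and the autocorrelation of $z$ is $a$. The two critical values sum to the trace of the transition matrix, $\alpha+\rho$. The other one is thus $\alpha(1+\rho^2)/2\in(0,\rho)$, and $z$ is the strict maximizer.

For $\iota>0$, put
$$z_t^\iota=z_t-\frac{\iota}{\alpha}(z_t-\gamma f_t).$$
Because the root is simple, the implicit function theorem gives a nearby $c$ for which $z^\iota$ is a critical point. By continuity, $z^\iota$ is the maximizer. Lemma A.1(b) shows that $\theta_{z^\iota}$ is pseudo-true for $(f,z)$. Let $a_\iota$ be the autocorrelation of $z^\iota$.

Set $x_t=hz_t$ and $\varsigma_\iota=h\sigma/\alpha$. Then $x_t-\iota(x_{t-1}+\varsigma_\iota\nu_t)=hz_t^\iota$, so (6) holds if and only if
$$h\operatorname{Var}(z_t^\iota)=\beta a_\iota\big(\mathbb E[f_tz_t^\iota]+h\,\mathbb E[z_tz_t^\iota]\big).$$
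For small $\iota$, this has a solution converging to $\beta ac/(1-\beta a)>0$. The same argument at $\iota=0$ shows that the limit is a nonfundamental equilibrium.

Finally, the expectation term $hz_t^\iota$ has coefficient $1-\iota/\alpha\ne1$ on $x_t$. Equation (6) therefore determines $x_t$ uniquely given agents' model. $\blacksquare$
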